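\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\x{{\mathbf x}} \def\y{{\mathbf y}} \def\z{{\mathbf z}}
\def\dd{{\mathbf d}} \def\uu{{\mathbf u}} \def\e{{\mathbf e}}
\def\A{{\mathbf A}} \def\B{{\mathbf B}} \def\D{{\mathbf D}} \def\I{{\mathbf I}}
\def\alphab{{\boldsymbol\alpha}}
\def\E{{\mathbb E}} \def\PP{{\mathbb P}} \def\Real{{\mathbb R}} \def\ZZ{{\mathbb Z}}
\def\CC{{\mathcal C}} \def\FF{{\mathcal F}} \def\EE{{\mathcal E}}
\def\NN{{\mathcal N}} \def\gap{{\mathcal G}} \def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How Slowly Can Online Dictionary Learning Converge?}
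\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online dictionary learning algorithm of Mairal, Bach, Ponce and Sapiro
approaches the stationary points of the expected cost almost surely. This paper
determines how slowly it can do so. With its original weights of order $1/t$,
bounded data, a smooth cost and strongly convex surrogates, the worst-case
number of iterations needed to reach an $\eps$-stationary point is
$\exp(\Theta(\eps^{-2}))$. The lower bound holds with any prescribed probability
less than one, for a single atom, in every fixed dimension $m\geq7$, and for
signals whose density is nearly uniform on the unit ball. More generally, for
nonincreasing Robbins--Monro weights $w_t$, a positive nonincreasing sequence
$\phi_t$ can eventually lower-bound the stationarity gap on one fixed
distribution if and only if $\sum_t w_t\phi_t^2<\infty$. For one atom, weights
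of order $1/t$ and bounded densities, we also settle the dimensions
$2\leq m\leq6$, where the worst-case number of iterations is
$\exp(\eps^{-(3m-2)/(m+2)+o(1)})$.
\end{abstract}

\section{Introduction}
Sparse representations over learned dictionaries are a standard model for
natural signals \citep{field,elad}. On large data sets, the dictionary is
commonly computed with the online algorithm of \citet{mairal10}, which encodes
each new signal, updates two matrices of sufficient statistics, and minimizes a
quadratic surrogate of the cost. The method has no learning rate to tune, and
its authors proved that the iterates approach the set of stationary points with
probability one. Their theorem gives no rate. We ask which rates could be added
to it.

To be specific, let $w_t$ be the relative weight given to the $t$-th sample. It
equals $1/t$ in the basic algorithm, and remains of order $1/t$ with the
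forgetting factor and the damping proposed in the same paper. Let $\gap(\D_t)$
measure the violation of the first-order optimality condition at the $t$-th
dictionary. A descent argument shows that $\sum_t w_t\gap(\D_t)^2$ is finite,
which for $w_t=1/t$ only promises a gap of order $1/\sqrt{\log t}$. One could
hope for much more. The dictionary lives in a compact set of fixed dimension,
and the cost is an average of explicit functions that vary in a simple way with
the signal. We show that, from dimension seven on, these features give no
improvement at all.

The convergence theorem has been extended to general surrogates
\citep{mairal13}, to subsampling \citep{mensch} and to Markovian data
\citep{lyu20}. The closest work to ours is that of \citet{lyu24}, who obtains,
for suitably chosen weights, the rate $\tilde O(t^{-1/4})$ for the empirical
cost and $\tilde O(t^{-1/8})$ for the expected cost. The latter becomes
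$\tilde O(t^{-1/4})$ under an additional assumption. Related upper bounds for
online EM are due to \citet{karimi}. It is classical that steps of order $1/t$
may be slow \citep{nemirovski,cappe}, but we know of no published lower bound
matching these results for dictionary learning.

Lower bounds are available when the objective may be an arbitrary smooth
function. They use a growing dimension \citep{carmon}, a Hilbert space
\citep{hinder}, or an unbounded domain in fixed dimension
\citep{cartis,gratton,fixeddim}. Among these, \citet{gratton} and
\citet{hinder} obtain slow convergence on a single function. In our setting,
only the distribution of the signals can be chosen, and a trajectory of length
$1/\eps$ has to fit on a fixed sphere. We build on the example of
\citet{whitney} of a function that is not constant on an arc of critical
points. The main difficulty is to make such a function a dictionary learning
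cost, with a \emph{nonnegative} density. We reduce this to bounding a Fourier
moment, in the spirit of \citet{barron}, and control that moment with the
$L^1$ estimate used for integers with restricted digits
\citep[see][]{maynard}.

Sections~\ref{sec:problem} and~\ref{sec:online} recall the problem and the
algorithm. Section~\ref{sec:conv} characterizes the possible rates, and
Section~\ref{sec:ext} treats several atoms and low dimensions. Classical tools
are stated in Appendix~\ref{app:tools}, and the geometric construction is
carried out in Appendix~\ref{app:curve}.

\subsection{Contributions}
Our results are stated under the assumptions of Section~\ref{sec:assumptions}.
The lower bounds hold with probability $1-\delta$, for any $\delta>0$, on a
distribution that may depend on $\delta$ and on the settings of the algorithm.
\begin{itemize}
\item For one atom and $m\geq7$, every nonincreasing sequence with
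$\sum_t w_t\phi_t^2\leq1$ lower-bounds the gap, up to a constant, at \emph{all}
iterations on one nearly uniform distribution (Theorem~\ref{thm:main}). The
summability condition is necessary.
\item Consequently, weights of order $1/t$ have worst-case complexity
$\exp(\Theta(\eps^{-2}))$, and every nonincreasing Robbins--Monro schedule needs
$\Omega(\eps^{-4})$ iterations (Corollary~\ref{cor:main}). For $m\geq9$ and a
suitable initial dictionary, the same holds with any number of atoms
(Proposition~\ref{prop:atoms}).
\item For one atom, bounded densities and weights of order $1/t$, the optimal
exponent of $1/\eps$ in the logarithm of the complexity is $1$, $7/5$, $5/3$,
$13/7$ and $2$ in dimensions $2,3,4,5$ and $6$ (Theorem~\ref{thm:low}).
\end{itemize}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, and $U$ for the
uniform distribution on the unit ball of $\Real^m$. Throughout,
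\[
n=m-1,\qquad s=\frac{n+5}{2},\qquad
\|G\|_s=\int_{\Real^n}(1+|\xi|)^s|\hat G(\xi)|\,d\xi,
\]
where $\hat G$ is the Fourier transform of $G$. This norm controls the
derivatives of order at most three and satisfies
$\|GH\|_s\leq C\|G\|_s\|H\|_s$. A vector of $\Real^n$ is written
$\y=(\y[1],\y_\perp)$, and the coordinates of $\Real^m$ are numbered from $0$
to $n$. The letters $c$ and $C$ denote positive constants that may change from
line to line. They may depend on the parameters fixed in a statement, but never
on the iteration, the accuracy $\eps$, or the level indices $j$ and $J$ used
below.

\section{Problem Statement}\label{sec:problem}
Fix $\lambda\in(0,1)$ and a distribution $p$ on the unit ball of $\Real^m$. Let
$\CC$ be the set of $m\times k$ matrices whose columns, the atoms, have norm at
most one. The goal is to minimize over $\CC$ the expected cost
\[
f(\D)=\E_{\x\sim p}\Big[\min_{\alphab\in\Real^k}
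\tfrac12|\x-\D\alphab|^2+\lambda\|\alphab\|_1\Big].
\]
The \emph{stationarity gap} $\gap(\D)$ is the distance from $-\nabla f(\D)$ to
the normal cone of $\CC$ at $\D$, and is $+\infty$ if $f$ is not differentiable
at $\D$. For a sequence of iterates, we set
$T_\eps=\inf\{t\geq1:\gap(\D_t)\leq\eps\}$, where $0<\eps<1$.

For a single atom $\dd$, the inner problem is solved by soft thresholding, and
\[
f(\dd)=\tfrac12\E|\x|^2-\frac{F(\dd)}{|\dd|^2},\qquad
F(\dd)=\tfrac12\E\big[(|\x^T\dd|-\lambda)_+^2\big].
\]
On the unit sphere, the radial component of $-\nabla f$ is
$\lambda\E(|\x^T\dd|-\lambda)_+\geq0$. Therefore
$\gap(\dd)=|\grad F(\dd)|\leq1$ there, where $\grad$ is the gradient along the
sphere.

\section{Online Dictionary Learning}\label{sec:online}
This section recalls the algorithm in a normalized form, and describes its steps
when there is one atom.

\subsection{Algorithm and Weights}
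Fix a mini-batch size $\eta\geq1$ and start from $\D_0\in\CC$, $\A_0=\I$ and
$\B_0=\D_0$. Iteration $t$ draws $\eta$ independent signals $\x_{t,i}$ from $p$,
computes optimal codes $\alphab_{t,i}$ for $\D_{t-1}$, and sets
\begin{gather*}
\A_t=(1-w_t)\A_{t-1}+\frac{w_t}{\eta}\sum_i\alphab_{t,i}\alphab_{t,i}^T,\qquad
\B_t=(1-w_t)\B_{t-1}+\frac{w_t}{\eta}\sum_i\x_{t,i}\alphab_{t,i}^T,\\
\D_t\in\argmin_{\D\in\CC}\ \tfrac12\trace(\D^T\D\A_t)-\trace(\D^T\B_t).
\end{gather*}
An atom whose diagonal entry in $\A_t$ vanishes is left unchanged. We denote by
$\FF_t$ the history up to iteration $t$. The weights are always deterministic
and satisfy
\[
1\geq w_1\geq w_2\geq\dots>0,\qquad
S_t=\sum_{i\leq t}w_i\to\infty,\qquad W=\sum_{t}w_t^2<\infty.
\]
In particular, $w_tS_t\leq W$. We call the weights \emph{harmonic} if
$c/t\leq w_t\leq C/t$. The basic algorithm of \citet{mairal10} has $w_t=1/t$,
its damped version has $w_t=1/(t+t_0)$, and its version with forgetting
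exponent $\rho\geq0$ has $w_t=t^\rho/\sum_{i\leq t}i^\rho$. All three are
harmonic. We do not consider the heuristics for finite training sets or for
replacing unused atoms.

\subsection{Dictionary Update with One Atom}
When $k=1$, we always start from a unit vector $\dd_0$, which may be random but
is independent of the signals.

\begin{lemma}{\bf [One step on the sphere].}\label{lem:step}
For all $t$, $|\dd_t|=1$, $\B_t=|\B_t|\dd_t$ and $\A_t\leq|\B_t|\leq1$. If
$\A_{t-1}\geq\kappa>0$ and $w_t\leq\kappa/4$, then
\[
|\dd_t-\dd_{t-1}|\leq Cw_t,\qquad
\E[\dd_t-\dd_{t-1}\,|\,\FF_{t-1}]
=\frac{w_t}{|\B_{t-1}|}\grad F(\dd_{t-1})+O(w_t^2),
\]
with constants depending only on $\kappa$.
\end{lemma}
\begin{proof}
For a unit atom, the code satisfies $|\alpha|\leq1$ and
$\alpha\,\x^T\dd=\alpha^2+\lambda|\alpha|$. By induction,
$1\geq|\B_t|\geq\B_t^T\dd_{t-1}\geq\A_t$. Thus $\dd_t=\B_t/|\B_t|$, unless
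$\A_t=0$, in which case $\B_t=0$ and the atom is unchanged. Let $\z$ be the
mini-batch average of $\alpha\x$. It has norm at most one and conditional mean
$\nabla F(\dd_{t-1})$. The vector $\dd_t$ is the normalization of
$\dd_{t-1}+w_t\z/((1-w_t)|\B_{t-1}|)$, and a Taylor expansion gives the result.
\end{proof}

\subsection{Link with Stochastic Gradient Ascent}
We use the stereographic coordinates
\[
\dd(\y)=\frac{(1-|\y|^2,\ 2\y)}{1+|\y|^2},\qquad\y\in\Real^n,
\]
in which the hemisphere $\dd[0]>0$ is the open unit ball and the metric is
$4|d\y|^2/(1+|\y|^2)^2$. Suppose that $F(\dd(\y))=\text{const}+aG(\y)$ on an
open subset of this ball, with $a>0$. On that subset,
\begin{equation}\label{eq:gapchart}
\gap(\pm\dd(\y))\geq\tfrac a2|\nabla G(\y)|.
\end{equation}
Write $\dd_t=\dd(\y_t)$. If $\y_{t-1}$ lies in the subset,
$\A_{t-1}\geq\kappa$ and $t$ is large enough, Lemma~\ref{lem:step} gives
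$|\y_t-\y_{t-1}|\leq Cw_t$. It also gives, for any function $\Phi$ whose gradient
is $L_\Phi$-Lipschitz within that distance of $\y_{t-1}$,
\begin{equation}\label{eq:drift}
\E[\Phi(\y_t)\,|\,\FF_{t-1}]\leq
\Phi+a\gamma_t\nabla\Phi^T\nabla G+Cw_t^2(|\nabla\Phi|+L_\Phi).
\end{equation}
The right-hand side is evaluated at $\y_{t-1}$, and
$\gamma_t=w_t(1+|\y_{t-1}|^2)^2/(4|\B_{t-1}|)$ lies in $[w_t/4,w_t/\kappa]$.

\section{Convergence Analysis}\label{sec:conv}
We first specify the class of runs to which the upper bound applies. Our lower
bounds stay inside this class, with constants independent of the target
accuracy.

\subsection{Assumptions}\label{sec:assumptions}
\noindent{\bf (A) The signals lie in the unit ball.} This is assumed throughout.

\smallskip
\noindent{\bf (B) The surrogate is strongly convex.} At iteration $t$, the
smallest eigenvalue of $\A_t$ is at least $\kappa>0$.

\smallskip
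\noindent{\bf (C) The cost is smooth at the iterate.} At iteration $t$, $f$ is
differentiable at $\D_t$ and, for all $\D\in\Real^{m\times k}$,
\[
|f(\D)-f(\D_t)-\langle\nabla f(\D_t),\D-\D_t\rangle|\leq\tfrac L2|\D-\D_t|^2.
\]

We denote by $\EE$ the event that {\bf (B)} and {\bf (C)} hold for all
$t\geq t_1$, for given $t_1,\kappa,L$. Assumptions {\bf (A)} and {\bf (B)} are
those of \citet{mairal10}, up to scaling and the starting time $t_1$. Their third
assumption bounds from below the eigenvalues of the Gram matrix of the active
atoms. It serves to make $f$ smooth, and we assume the smoothness directly.
\emph{For $k=1$, both versions are automatic}: an active atom has norm at least
$\lambda$, and $F(\dd)/|\dd|^2$ vanishes for $|\dd|\leq\lambda$ and has an
$O(\lambda^{-2})$-Lipschitz gradient.

\subsection{Main Results}
We begin with the upper bound. It follows the surrogate argument of
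\citet{mairal10} and \citet{lyu24}, and is included so that both bounds refer to
the same quantity under the same assumptions.

\begin{proposition}{\bf [Summability of the gaps].}\label{prop:upper}
For all $m$ and $k$, there is a constant $C$, independent of $p$, such that
$\E\big[\mathbf 1_\EE\sum_{t\geq t_1}w_t\gap(\D_t)^2\big]\leq C$.
\end{proposition}
\begin{proof}
Let $\hat g_t(\D)$ be the mini-batch average of
$\frac12|\x_{t,i}-\D\alphab_{t,i}|^2+\lambda\|\alphab_{t,i}\|_1$, and let
$g_t=\E[\hat g_t|\FF_{t-1}]$. Then $g_t\geq f$, with equality at $\D_{t-1}$.
Starting from $\hat f_0=\bar f_0=\frac12|\D-\D_0|^2+\frac12$, define
\[
\hat f_t=(1-w_t)\hat f_{t-1}+w_t\hat g_t,\qquad
\bar f_t=(1-w_t)\bar f_{t-1}+w_tg_t.
\]
The dictionary $\D_t$ minimizes $\hat f_t$ on $\CC$, and $\bar f_t\geq f$
everywhere. Since $\|\alphab_{t,i}\|_1\leq1/(2\lambda)$, these quadratic
polynomials have bounded coefficients. Let $Z_t$ be the Euclidean norm of the
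coefficients of $\hat f_t-\bar f_t$. Then
$\E Z_t^2\leq(1-w_t)\E Z_{t-1}^2+Cw_t^2$, and hence
$\sum_t w_{t+1}\E Z_t^2\leq C$.

We now work on $\EE$, with $t\geq t_1$. Let $\bar\D$ minimize $\bar f_t$ on
$\CC$, and put $\Delta=|\bar\D-\D_t|$. By {\bf (B)},
\[
\tfrac\kappa2\Delta^2\leq(\hat f_t-\bar f_t)(\bar\D)-(\hat f_t-\bar f_t)(\D_t)
\leq CZ_t\Delta,
\]
so $\Delta\leq CZ_t$. The functions $g_{t+1}-f$ and $H=\bar f_t-f$ are
nonnegative and satisfy the inequality in {\bf (C)} with some constant $L'$.
The first vanishes at $\D_t$, so it is at most $L'\Delta^2/2$ at $\bar\D$. For
the second, put $R_t=|\nabla H(\D_t)|$. Nonnegativity gives
$H(\D_t)\geq R_t^2/(2L')$, and therefore
\[
H(\bar\D)\geq\frac{R_t^2}{2L'}-R_t\Delta-\frac{L'}2\Delta^2
\geq\frac{R_t^2}{4L'}-\frac{3L'}2\Delta^2.
\]
The bounded sequence $u_t=\min_\CC\bar f_t$ thus satisfies
\[
u_{t+1}\leq u_t+w_{t+1}(g_{t+1}-f-H)(\bar\D)
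\leq u_t-cw_{t+1}R_t^2+Cw_{t+1}Z_t^2.
\]
Finally, $\gap(\D_t)\leq|\nabla\hat f_t(\D_t)-\nabla f(\D_t)|\leq R_t+CZ_t$.
Summing proves the claim with $w_{t+1}$ in place of $w_t$. This is enough,
because the gaps are bounded and $\sum_t(w_t-w_{t+1})\leq1$.
\end{proof}

For the lower bound we take $k=1$. The next lemma shows that any function with a
small norm $\|\cdot\|_s$ is a cost on most of a hemisphere. As in the two-radius
theorems of integral geometry \citep{zalcman}, several radii are used to avoid
the zeros of a Bessel function.

\begin{lemma}{\bf [Prescribing the cost].}\label{lem:realize}
Let $m\geq2$ and $0<h<1/10$. For every real function $G$ with
$\|G\|_s<\infty$, there is a function $\psi_G$ on the unit ball such that
$\int\psi_G\,dU=0$, $|\psi_G|\leq C\|G\|_s$ and
\[
\tfrac12\int(|\x^T\dd(\y)|-\lambda)_+^2\,\psi_G(\x)\,dU(\x)
=\mathrm{const}+G(\y)\qquad\text{for }|\y|\leq1-h.
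\]
\end{lemma}
\begin{proof}
For $\z\in\Real^n$ and $0<R<\sqrt{1+|\z|^2}$, put
$\omega=2\lambda/(1+|\z|^2-R^2)$ and $\x(\z,R)=(\omega-\lambda,\omega\z)$.
Expanding gives
\begin{equation}\label{eq:balls}
|\x|^2=\lambda^2+\omega^2R^2,\qquad
\x^T\dd(\y)-\lambda=\omega\,\frac{R^2-|\y-\z|^2}{1+|\y|^2}.
\end{equation}
This map is a diffeomorphism onto $\{|\x|>\lambda,\ \x[0]>-\lambda\}$, and it
tends to $\lambda\dd(\z)$ as $R\to0$. By compactness, we can choose
$R_0\in(0,h/2)$ so that $|\x(\z,R)|<1$ and $\x(\z,R)^T\dd(\y)>-\lambda$ whenever
$|\z|\leq1$, $R\leq2R_0$ and $|\y|\leq1-h$.

Let $K_R(\y)=(R^2-|\y|^2)_+^2$ and
$\Sigma(\xi)=\int_{R_0}^{2R_0}\hat K_R(\xi)^2dR$. By Lemma~\ref{lem:bessel}, for
$R\in[R_0,2R_0]$,
\[
|\hat K_R(\xi)|\leq C(1+|\xi|)^{-s},\qquad \Sigma(\xi)\geq c(1+|\xi|)^{-2s}.
\]
For large $|\xi|$, the second bound comes from averaging a squared cosine over
$R$. For bounded $\xi$, it holds because $\Sigma$ is continuous and positive.

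Let $g$ be the product of $(1+|\y|^2)^2G$ with a fixed smooth cutoff equal to one
on the unit ball, and define $g_R$ by $\hat g_R=\hat g\hat K_R/\Sigma$. Then
$g_R$ is real, $|g_R|\leq C\|G\|_s$, and $\int_{R_0}^{2R_0}g_R*K_R\,dR=g$. Push
the signed measure $2\omega^{-2}g_R(\z)\,d\z\,dR$ on the compact set
$\{|\z|\leq1,\ R_0\leq R\leq2R_0\}$ forward by $\x(\z,R)$. Its density with
respect to $U$ is bounded by $C\|G\|_s$. By Eq.~\eqref{eq:balls}, it satisfies the
required identity with constant zero. Subtracting its mean changes only the
constant, since $U$ is rotation invariant.
\end{proof}

We will apply this lemma to a function with a long and narrow ridge. For an
integer $b\geq48$, define
\[
M=12b,\quad N=b^n,\quad v_J=(M/N)^J,\quad \mu_J=\min\{1,(M^2/N)^J\},\quad
\Theta=(C_0\log b)^nM^s/N,
\]
where $C_0\geq1$ is an absolute constant. For $n\geq2$ we have $v_J\leq4^{-J}$.
The ridge is divided into stages. In stage $J$ it has width of order $M^{-J}$,
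and climbs by about $E_J$ at slope $v_J$. A \emph{budget} is a sequence
$(\beta_J)_{J\geq J_0}$ of nonnegative numbers with sum at most $1/2$.

\begin{proposition}{\bf [A long ridge with a small Fourier moment].}
\label{prop:ridge}
Fix $n\geq2$, $0<h<1/10$ and $b\geq48$. There are constants $c,C,C_1,r>0$ with
the following property. For every $J_0\geq3$ and every budget, there exist
numbers $E_J\geq\beta_J+2^{-J}$, nested arcs
$\Gamma_{J_0-1}\subset\Gamma_{J_0}\subset\cdots$ in a compact set
$\Gamma\subset\{|\y|\leq1-2h\}$, and smooth compactly supported functions
$G_{-1},G_0,G_1,\dots$ such that:
\begin{enumerate}
\item $\|G_{-1}\|_s\leq C$, and $\|G_j-G_{j-1}\|_s\leq C(j+1)\Theta^j$ for
$j\geq0$.
\item On $\{|\y|\leq1-4h\}$, every $G_j$ equals $v_{J_0}^2\y[1]-|\y_\perp|^2$.
The arc $\Gamma_{J_0-1}$ is the segment from $-(1-3h)\e_1$ to $(1-4h)\e_1$.
\item Let $J\geq J_0$, $r_J=rM^{-J}<h/2$ and
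$\NN_J=\{\y:\dist(\y,\Gamma_J)<2r_J\}$. On $\NN_J$, all $G_j$ with $j\geq J$
coincide with one function $G$, the function $q=\dist(\cdot,\Gamma)^2$ has a
locally $C$-Lipschitz gradient, and
\[
\nabla q^T\nabla G\leq-c\mu_Jq,\qquad|\nabla G|\geq cv_{J_0}^2v_J.
\]
\item There is a smooth function $P_J$ on $\NN_J$ such that
\[
|\nabla P_J|\leq Cv_J,\qquad|\nabla^2P_J|\leq CM^Jv_J,\qquad
\nabla P_J^T\nabla G\leq C_1v_J^2.
\]
It vanishes within distance $r_J$ of $\Gamma_{J-1}$. If $P_J(\y)<E_J$, then
$q(\y)=\dist(\y,\Gamma_J)^2$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:curve}. Note that $s<n$ exactly when
$m\geq7$. In that case $\Theta<1$ for large $b$, and $G_j$ converges to a
function $G_\infty$ with $\|G_\infty\|_s\leq C$.

The first iterations can take large steps, and we handle them by comparison with
a rotation-invariant distribution $p_0$. We take $p_0=U$. For use in
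Section~\ref{sec:atoms}, the next two proofs also allow $p_0$ to be the equal
mixture of $U$ and the point mass at zero.

\begin{lemma}{\bf [The first iterations].}\label{lem:start}
Let $m\geq2$ and $\delta\in(0,1)$. There are $\kappa>0$, $h\in(0,1/10)$ and an
orthonormal coordinate system such that, for all large enough $T$, the following
holds. If $p=p_0+\psi U$ is a distribution with $|\psi|\leq\delta/(16\eta T)$,
then with probability at least $1-\delta/2$,
\[
\A_t\geq\kappa\ \text{ for all }t\geq T,\qquad
\dd_t\in\{\pm\dd(\y):|\y|\leq1-5h\}\ \text{ for all }t\leq T.
\]
\end{lemma}
\begin{proof}
Since $p\geq p_0/2$, the conditional mean of a squared code is at least some
constant $2\kappa\in(0,1)$. Hence $\A_t\geq2\kappa+Y_t$, where $Y_0=0$ and
$Y_t=(1-w_t)Y_{t-1}+w_t\zeta_t$ for martingale differences $|\zeta_t|\leq1$. We
have
\[
\E Y_T^2\leq\sum_{i\leq T}w_i^2\prod_{i<l\leq T}(1-w_l),
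\]
which tends to zero by dominated convergence. Moreover,
$Y_t^2+\sum_{i>t}w_i^2$ is a nonnegative supermartingale. By
Lemma~\ref{lem:max}, $\PP(\inf_{t\geq T}\A_t<\kappa)\to0$ uniformly in $p$. We
take $T$ so large that this probability is at most $\delta/4$.

Now run the algorithm on $p_0$. Then $\grad F=0$, and almost surely
$\A_t\geq\kappa$ eventually. By Lemma~\ref{lem:step} and $W<\infty$, the iterates
converge almost surely to a unit vector $\dd_\infty$. By Fubini's theorem, there
is a fixed direction that is almost surely not orthogonal to any of
$\dd_0,\dd_1,\dots,\dd_\infty$. Take it as coordinate~$0$. Then
$\inf_t|\dd_t[0]|>0$ almost surely. For small $h$, all iterates therefore lie in
the required set with probability at least $1-\delta/8$. Replacing $p_0$ by $p$
changes the law of the first $\eta T$ signals by less than $\delta/8$ in total
variation.
\end{proof}

We can now show that the algorithm finds the ridge and has to follow it.

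\begin{proposition}{\bf [The iterates follow the ridge].}\label{prop:track}
Let $m\geq3$, $\delta\in(0,1)$ and $b\geq48$, and take $\kappa$, $h$ and the
coordinates from Lemma~\ref{lem:start}. Suppose that $N\geq M^5$ or that the
weights are harmonic. There are $J_0$, $T$ and $c_*>0$ with the following
property. Take any budget and let $G=G_{J_1}$, where $J_0\leq J_1\leq\infty$ and
$J_1=\infty$ is allowed only if $\Theta<1$. If $0<a\leq1$ and
$a\|G\|_s\leq c_*$, then $|a\psi_G|\leq\delta$ and $p=p_0+a\psi_GU$ is a
distribution. With probability at least $1-\delta$, its run satisfies
$\A_t\geq\kappa$ for all $t\geq T$ and, for all integers $J\in[J_0,J_1]$,
\begin{equation}\label{eq:track}
\gap(\dd_t)\geq c_*av_J\qquad\text{whenever}\qquad
S_t\leq\frac{c_*\beta_J}{av_J^2}.
\end{equation}
\end{proposition}
\begin{proof}
We choose $J_0$ large, then $T$ large, and then $c_*$ small. The constants $c,C$
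in this proof do not depend on these choices, on $a$, or on the budget. For small
$c_*$, Lemma~\ref{lem:start} applies to $p$, and $F(\dd(\y))=\text{const}+aG(\y)$
for $|\y|\leq1-h$. The algorithm commutes with changing the signs of $\dd$ and
$\B$, so we may suppose that $\dd_T=\dd(\y_T)$ with $|\y_T|\leq1-5h$. We stop
the run if $\A_t<\kappa$ at some $t\geq T$. These two exceptions are covered by
Lemma~\ref{lem:start}.

\emph{Windows.} Put $c_1=\kappa/(4C_1)$ and
\[
\Lambda_{J_0-1}=\frac{2^{-J_0}}{av_{J_0}^2},\qquad
\Lambda_J=\frac{c_1E_J}{av_J^2}\quad(J\geq J_0).
\]
Let $T_{J_0-1}=T$, and let $T_{J+1}$ be the first $t$ with
$S_t\geq S_{T_J}+\Lambda_J$. Window $J$ consists of the steps
$T_J<t\leq T_{J+1}$, whose total weight lies in $[\Lambda_J,\Lambda_J+1]$. For
$J\geq J_0$,
\begin{equation}\label{eq:long}
a\Lambda_{J-1}\geq c2^{-J}v_J^{-2}\geq c8^J,\qquad
a\mu_J\Lambda_J\geq c2^{-J}\min\{v_J^{-2},N^J\}\geq c8^J.
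\end{equation}
We say that window $J_0-1$ \emph{fails} if $|\y_t|\geq1-4h$ during it. A window
$J\in[J_0,J_1]$ fails if $\dist(\y_{T_J},\Gamma_{J-1})\geq r_J$, or if
$q(\y_t)\geq r_J^2$ or $P_J(\y_t)\geq E_J$ during it. We also stop the run at the
first failure. Let $X_J$ be the expectation of $\dist(\y_{T_J},\Gamma_{J-1})^4$
times the indicator that window $J-1$ is completed without stopping. We show
that
\begin{equation}\label{eq:XJ}
X_J\leq C2^{-J}M^{-4J}.
\end{equation}

\emph{The first window.} Take $T$ so large that
$\sum_{t>T}w_t^2\leq2^{-J_0}M^{-4J_0}$. For $\Phi=|\y|^2$, we have
$\nabla\Phi^T\nabla G\leq2v_{J_0}^2$. By Eq.~\eqref{eq:drift}, the accumulated
drift of $\Phi$ is at most $C2^{-J_0}\leq h/2$. A failure requires $\Phi$ to
increase by at least $h$. The martingale part has variance at most $C2^{-J_0}$,
so by Lemma~\ref{lem:max} a failure has probability at most $C2^{-J_0}$. For
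$\Phi=|\y_\perp|^4$, we have $\nabla\Phi^T\nabla G=-8\Phi$. Iterating
Eq.~\eqref{eq:drift} gives
$X_{J_0}\leq\exp(-ca\Lambda_{J_0-1})+C\sum_{t>T}w_t^2$, which proves
Eq.~\eqref{eq:XJ} for $J_0$.

\emph{Distance to the ridge.} Consider a step $t$ of a window $J\geq J_0$. If
$N\geq M^5$, then $\mu_J=N^Jv_J^2$, and $w_t\leq W/S_t\leq W/\Lambda_{J-1}$ gives
\begin{equation}\label{eq:casea}
w_t\leq\frac{w_t}{a\mu_J}\leq C(2/N)^J\leq C2^{-J}M^{-4J}.
\end{equation}
If the weights are harmonic, then $S_t\leq C(1+\log t)$ and Eq.~\eqref{eq:long}
give
\begin{equation}\label{eq:caseb}
\sum_{t>T_J}w_t^2\leq C/T_J\leq C\exp(-c8^J)\leq C2^{-J}M^{-4J}.
\end{equation}
In both cases, the steps are shorter than $r_J$ when $J_0$ is large. Before a
failure, the iterate is within $r_J$ of $\Gamma_J$, by item~4 of
Proposition~\ref{prop:ridge}. The next step therefore stays in $\NN_J$. Since
$|\nabla q|=2\sqrt q$, Eq.~\eqref{eq:drift} with $\Phi=q^2$ yields
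\[
\E[q(\y_t)^2|\FF_{t-1}]\leq(1-ca\mu_Jw_t)q^2+Cw_t^2(q+w_t^2),
\qquad q=q(\y_{t-1})\leq1.
\]
In the case of Eq.~\eqref{eq:casea}, we use
$Cw_t^2q\leq\frac c2a\mu_Jw_tq^2+C'w_t^3/(a\mu_J)$. In the case of
Eq.~\eqref{eq:caseb}, we bound the last term by $Cw_t^2$. Either way, after
decreasing $c$,
\begin{equation}\label{eq:contract}
\E[q(\y_t)^2|\FF_{t-1}]\leq(1-ca\mu_Jw_t)\,q(\y_{t-1})^2+o_t,
\end{equation}
where the $o_t\geq0$ are deterministic and sum to at most $C2^{-J}M^{-4J}$ over
the window. Iterating on the runs that have not stopped, and using
Eq.~\eqref{eq:long}, gives $X_{J+1}\leq\exp(-c8^J)+C2^{-J}M^{-4J}$. This proves
Eq.~\eqref{eq:XJ} with a constant independent of $J$.

By Eq.~\eqref{eq:contract}, the stopped process $q(\y_t)^2$, plus the sum of the
remaining $o_i$, is a nonnegative supermartingale. By Markov's inequality and
Lemma~\ref{lem:max}, the two failures involving distances have total probability
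at most $(2X_J+\sum o_t)/r_J^4\leq C2^{-J}$.

\emph{Progress along the ridge.} We have $P_J(\y_{T_J})=0$. By
Eq.~\eqref{eq:drift}, the accumulated drift of $P_J$ is at most
\[
\frac{C_1}{\kappa}av_J^2(\Lambda_J+1)+CM^Jv_J\sum_{t>T_J}w_t^2
\leq\frac{E_J}4+C4^{-J}\leq\frac{E_J}2.
\]
Here we used $M^Jv_J\leq M^{-3J}$ if $N\geq M^5$, and Eq.~\eqref{eq:caseb}
otherwise. The martingale part has variance at most $Cv_J^2$. Hence $P_J$
reaches $E_J$ with probability at most $Cv_J^2/E_J^2\leq C4^{-J}$.

\emph{Conclusion.} The probability of any failure is at most
$C2^{-J_0}\leq\delta/2$. If none occurs, Eq.~\eqref{eq:gapchart} and items~2
and~3 of Proposition~\ref{prop:ridge} give $\gap(\dd_t)\geq cav_{J_0}^2v_J$ for
all $t\leq T_{J+1}$, including $t\leq T$. Since
$S_{T_{J+1}}\geq c_1\beta_J/(av_J^2)$, Eq.~\eqref{eq:track} follows for small
$c_*$.
\end{proof}

It remains to choose the budget, which gives our main result.

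\begin{theorem}{\bf [Every square-summable rate is a lower bound].}
\label{thm:main}
Let $k=1$ and $m\geq7$. Fix $\lambda$, $\eta$, the weights, the law of $\dd_0$,
and $\delta\in(0,1)$. There are constants $c>0$, $t_1$, $\kappa$ and $L$ with the
following property. For every nonincreasing sequence $\phi_t\geq0$ with
$\sum_tw_t\phi_t^2\leq1$, there is a distribution $p$ such that
$1-\delta\leq dp/dU\leq1+\delta$ and
\[
\PP\big(\EE\text{ holds and }\gap(\dd_t)\geq c\,\phi_t\text{ for all }t\geq1\big)
\geq1-\delta.
\]
\end{theorem}
\begin{proof}
Since $n\geq6$ and $s<n$, we can fix $b$ so that $\Theta<1$ and $N\geq M^5$. Let
$i_J$ be the last $t$ with $\phi_t>v_{J+1}$, or zero if there is none. It is
finite because $S_t\to\infty$. Summing a geometric series gives
\[
\sum_{J\geq J_0}v_J^2S_{i_J}
=\sum_tw_t\sum_{J\geq J_0:\ v_{J+1}<\phi_t}v_J^2
\leq C_2\sum_tw_t\phi_t^2\leq C_2.
\]
Thus $\beta_J=v_J^2S_{i_J}/(2C_2)$ is a budget. Apply
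Proposition~\ref{prop:track} with $J_1=\infty$ and $t_1=T$. As
$\|G_\infty\|_s$ is bounded independently of the budget, we can use one amplitude
$a\leq c_*/(2C_2)$ for all sequences $\phi$.

If $\phi_t>0$, let $J\geq J_0$ be the smallest index with $\phi_t>v_{J+1}$. Then
$S_t\leq S_{i_J}\leq c_*\beta_J/(av_J^2)$, so $\gap(\dd_t)\geq c_*av_J$. If
$J>J_0$, then $v_J\geq\phi_t$. If $J=J_0$, then $v_J$ is a constant and
$\phi_t\leq w_1^{-1/2}$. The claim follows in both cases.
\end{proof}

\begin{corollary}{\bf [Exact rates and complexity].}\label{cor:main}
The upper bounds below hold for all $m$, $k$ and $p$. The lower bounds hold in
the setting of Theorem~\ref{thm:main}, on a subset of $\EE$ of probability at
least $1-\delta$.
\begin{enumerate}
\item Let $\phi_t>0$ be nonincreasing. If $\sum_tw_t\phi_t^2=\infty$, then
$\liminf_t\gap(\D_t)/\phi_t=0$ almost surely on $\EE$. If
$\sum_tw_t\phi_t^2<\infty$, there is a distribution for which
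$\gap(\D_t)/\phi_t\to\infty$.
\item We have $\E[\mathbf 1_\EE S_{T_\eps}]\leq C\eps^{-2}$, and for every $\eps$
there is a distribution for which $S_{T_\eps}\geq c\eps^{-2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both upper bounds follow from Proposition~\ref{prop:upper}. If
$\sum w_t\phi_t^2<\infty$, then $\phi_t\to0$, and dominated convergence provides
indices $l_1<l_2<\cdots$ with $\sum_tw_t\phi_{\max(t,l_i)}^2\leq2^{-i}$. Apply
Theorem~\ref{thm:main} to $\tilde\phi_t=(\sum_i\phi_{\max(t,l_i)}^2)^{1/2}$,
which is nonincreasing and satisfies $\tilde\phi_t/\phi_t\to\infty$. For the
second lower bound, let $c$ be the constant of Theorem~\ref{thm:main}. Take
$\phi_t=2\eps/c$ as long as $S_t\leq c^2/(4\eps^2)$, and $\phi_t=0$ afterwards.
\end{proof}

For harmonic weights, $S_t$ is of order $\log t$, so the worst-case complexity
is $\exp(\Theta(\eps^{-2}))$ for every fixed $\rho$, $t_0$ and $\eta$. On one
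fixed distribution, the gap can eventually stay above
$1/(\sqrt{\log t}\,\log\log t)$. On $\EE$, it cannot stay above
$1/\sqrt{\log t\,\log\log t}$. For $w_t=t^{-u}$ with $1/2<u<1$, the complexity is
$\Theta(\eps^{-2/(1-u)})$, so the exponential cost is caused by the weights.
Finally, $S_t\leq\sqrt{Wt}$ shows that each of our schedules needs
$\Omega(\eps^{-4})$ iterations. For these schedules, the exponent $1/4$ of
\citet{lyu24} cannot be improved, even for one atom in $\Real^7$.

\section{Extensions}\label{sec:ext}
We now vary the number of atoms and the dimension.

\subsection{Using Several Atoms}\label{sec:atoms}
The example can be placed inside a larger dictionary, which may be overcomplete.

\begin{proposition}{\bf [Any number of atoms].}\label{prop:atoms}
For $k\geq2$ and $m\geq9$, there is an initial dictionary for which
Theorem~\ref{thm:main}, without the condition on the density, and
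Corollary~\ref{cor:main} hold.
\end{proposition}
\begin{proof}
Write $\Real^m=\Real^{m-2}\oplus\Real^2$. Take a unit vector of $\Real^{m-2}$ as
the first atom, and pairwise non-collinear unit vectors $\z_2,\dots,\z_k$ of
$\Real^2$ as the others. Carry out the proof of Theorem~\ref{thm:main} in
$\Real^{m-2}$, with $\delta/2$ and with the choice of $p_0$ that has mass $1/2$
at zero. Then replace each zero signal by a uniformly chosen $\z_j$.

A signal of $\Real^{m-2}$ uses only the first atom. The signal $\z_j$ has code
$(1-\lambda)\e_j$, since its residual $\lambda\z_j$ has correlation strictly less
than $\lambda$ in absolute value with every other atom. Hence $\A_t$ is diagonal
and the atoms $\z_j$ never move. The first atom performs the one-atom run, whose
gap lower-bounds $\gap(\D_t)$. The first part of the proof of
Lemma~\ref{lem:start} applies to the other diagonal entries. After adjusting
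$t_1$ and $\kappa$, it gives {\bf (B)} at an additional cost of $\delta/2$ in
probability.

The strict inequalities above have a uniform margin. Thus, within a fixed
distance of each iterate, every signal has at most one active atom and $f$ is a
sum of one-atom costs. Since $f$ is also bounded, both versions of {\bf (C)}
hold.
\end{proof}

\subsection{Low-Dimensional Signals}
Some condition on the dimension is necessary in Theorem~\ref{thm:main}. Define
\[
\gamma(m)=\frac{s+n-2}{s-1}=\frac{3m-2}{m+2}.
\]
For $m\leq5$, a bounded density leaves few nearly stationary values. We prove
this with the polynomial approximation method of \citet{yomdin}.

\begin{lemma}{\bf [Nearly stationary values].}\label{lem:sard}
Let $k=1$ and $2\leq m\leq5$, and suppose that $dp/dU$ is bounded by a fixed
constant. For $0<r\leq1$, the set $\{F(\dd):|\dd|=1,\ \gap(\dd)\leq r\}$ is
covered by at most $Cr^{-n}$ intervals of total length at most
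$Cr^{2-\gamma(m)}$.
\end{lemma}
\begin{proof}
By rotation and compactness, it is enough to treat a fixed small cube of points
$\y$ on which $|\dd(\y)-\dd(0)|\leq\lambda/2$. Adding to $p$ its reflection lets
us replace $|\x^T\dd|$ by $\x^T\dd$ in $F$. Only signals with
$\x[0]\geq\lambda/2$ then contribute. For them, in Eq.~\eqref{eq:balls},
$\omega\in[\lambda,2]$ and $|\z|,R\leq1/\lambda$, and the Jacobian of $\x(\z,R)$
is bounded. On the cube,
\[
(1+|\y|^2)^2F(\dd(\y))=\int_0^{1/\lambda}(g_R*K_R)(\y)\,dR,
\]
with functions $g_R$ that are uniformly bounded and supported in
$\{|\z|\leq1/\lambda\}$. Lemma~\ref{lem:bessel} gives
$|\hat K_R(\xi)|\leq C(1+|\xi|)^{-s}$ uniformly for $R\leq1/\lambda$. By
Plancherel's theorem, $F(\dd(\cdot))$ is bounded in the Sobolev space $H^s$ of the
cube.

Divide the cube into $O(l^{-n})$ cubes $Q$ whose side $l$ is of order
$r^{1/(s-1)}$. On each, Lemma~\ref{lem:bh} gives a polynomial approximating the
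function within $o_Q$ and its gradient within $o_Q/l$, where
$\sum_Qo_Q^2\leq Cl^{2s-n}$. By Theorem~\ref{thm:yomdin}, the values in question
that are taken on $Q$ are covered by $O(1)$ intervals of length $C(rl+o_Q)$. By
the Cauchy--Schwarz inequality, the total length is at most
$C(rl^{1-n}+l^{s-n})\leq Cr^{(s-n)/(s-1)}=Cr^{2-\gamma(m)}$.
\end{proof}

\begin{theorem}{\bf [The exponent in low dimension].}\label{thm:low}
Let $k=1$ and $2\leq m\leq6$, and let the weights be harmonic.
\begin{enumerate}
\item If $dp/dU$ is bounded by a fixed constant, then
$\E[\mathbf 1_\EE\log T_\eps]\leq C\eps^{-\gamma(m)}$.
\item Fix $\gamma<\gamma(m)$ and $\delta\in(0,1)$. There are $t_1,\kappa,L$ such
that, for every small enough $\eps$, some distribution with
$1-\delta\leq dp/dU\leq1+\delta$ satisfies
$\PP(\EE\text{ holds and }\log T_\eps\geq\eps^{-\gamma})\geq1-\delta$.
\end{enumerate}
\end{theorem}
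\begin{proof}
\emph{Upper bound.} For $m=6$, this is Corollary~\ref{cor:main}. Let $m\leq5$.
For each power of two $r\in[\eps,1]$, let $\mathcal V_r$ be the union of the
intervals of Lemma~\ref{lem:sard}. Define
\[
\Psi(u)=\int_{-\infty}^u\sum_rr^{-2}
\big(1-r^{-n-1}\dist(u',\mathcal V_r)\big)_+\,du'.
\]
Then $0\leq\Psi\leq C\eps^{-\gamma(m)}$, and $\Psi'$ is bounded and Lipschitz
with constants $C\eps^{-n-3}$. If $\gap(\dd)>\eps$, the term with
$r/2<\gap(\dd)\leq r$ shows that $\Psi'(F(\dd))\gap(\dd)^2\geq1/4$.

Suppose that $\gap(\dd_{t-1})>\eps$ and $\A_{t-1}\geq\kappa$. By
Lemma~\ref{lem:step}, the conditional increment of $\Psi(F(\dd_t))$ is at least
$w_t/4-C\eps^{-n-3}w_t^2\geq w_t/8$, provided that $t$ exceeds some $t_2\geq t_1$
of order $\eps^{-n-3}$. Let $\tau$ be the first $t\geq t_2$ with
$\gap(\dd_t)\leq\eps$ or $\A_t<\kappa$. Optional stopping gives
$\E[S_\tau-S_{t_2}]\leq C\eps^{-\gamma(m)}$. On $\EE$ we have $T_\eps\leq\tau$,
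which proves the claim.

\emph{Lower bound.} Let $3\leq m\leq6$, so that $\Theta\geq1$. Apply
Proposition~\ref{prop:track} with $J_1=J$, the budget whose only nonzero entry is
$\beta_J=1/2$, and $a=c(J+1)^{-2}\Theta^{-J}$. This amplitude is allowed by
item~1 of Proposition~\ref{prop:ridge}. Choose the largest $J$ with
$c_*av_J>\eps$. Then $S_{T_\eps}\geq c_*/(2av_J^2)$ with probability at least
$1-\delta$. As $\eps\to0$, this gives
\[
\frac{\log\log T_\eps}{\log(1/\eps)}\geq
\frac{\log(\Theta N^2/M^2)}{\log(\Theta N/M)}-o(1).
\]
The ratio on the right tends to $\gamma(m)$ as $b\to\infty$, so a large fixed $b$
suffices.

For $m=2$, fix a smooth compactly supported $G$ with $G(y)=y$ on $[-1,1]$, and
take $a=4\eps$ in Lemmas~\ref{lem:realize} and~\ref{lem:start}. By
Eq.~\eqref{eq:drift}, the drift of $y_t^2$ is at most $C(aw_t+w_t^2)$. Take $T$
large. As in the first window of Proposition~\ref{prop:track}, with probability
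at least $1-\delta$ the event $\EE$ holds and $|y_t|<1-4h$ while $S_t\leq c/a$.
The gap is at least $2\eps$ during this time, so $S_{T_\eps}\geq c/\eps$.
\end{proof}

\section{Conclusion}
Under assumptions {\bf (A)}--{\bf (C)}, the summability of $w_t\gap(\D_t)^2$
describes exactly how slowly online dictionary learning can converge, already
for one atom and nearly uniform signals in dimension seven. With the original
weights, no general guarantee better than $\exp(O(\eps^{-2}))$ iterations is
possible. These are worst-case results for distributions built for the purpose,
and they do not contradict the good behavior observed on natural images. We
leave open whether the lower bounds can hold with probability one, whether the
$o(1)$ in low dimension can be removed, and what the exponent is for several
atoms when $m\leq8$.

\appendix
\section{Theorems and Useful Lemmas}\label{app:tools}
The following results are classical.

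\begin{lemma}{\bf [Maximal inequalities of Ville and Doob].}\label{lem:max}
Let $u>0$. A nonnegative supermartingale satisfies
$\PP(\sup_tX_t\geq u)\leq\E X_0/u$. A martingale starting at zero satisfies
$\PP(\sup_t|X_t|\geq u)\leq u^{-2}\sum_t\E(X_t-X_{t-1})^2$.
\end{lemma}

\begin{lemma}{\bf [Fourier transform of the kernel, see \citealp[chap.~IV]{stein}].}
\label{lem:bessel}
For $K_R(\y)=(R^2-|\y|^2)_+^2$ on $\Real^n$,
\[
\hat K_R(\xi)=c_nR^{n+4}(R|\xi|)^{-n/2-2}\mathsf J_{n/2+2}(R|\xi|),\qquad c_n>0.
\]
The Bessel function $\mathsf J_\nu$ has isolated zeros, $u^{-\nu}\mathsf J_\nu(u)$
has a positive limit at zero, and
$\mathsf J_\nu(u)=\sqrt{2/(\pi u)}\cos(u-\nu\pi/2-\pi/4)+O(u^{-3/2})$ as
$u\to\infty$.
\end{lemma}

\begin{lemma}{\bf [Polynomial approximation, from \citet{dupont} and the Sobolev
embedding].}\label{lem:bh}
Let $s>1+n/2$, and let $Q\subset\Real^n$ be a cube of side $l$. For $g\in H^s(Q)$,
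there is a polynomial $\Pi$ of degree less than $s$ such that
\[
\sup_Q|g-\Pi|+l\sup_Q|\nabla(g-\Pi)|\leq Cl^{s-n/2}|g|_{s,Q}.
\]
Here $|g|_{s,Q}$ is the Sobolev--Slobodeckij seminorm of order $s$, whose square
is superadditive over disjoint cubes.
\end{lemma}

\begin{theorem}{\bf [Nearly critical values of polynomials, \citealp{yomdin}].}
\label{thm:yomdin}
Let $\Pi$ be a polynomial on a cube of $\Real^n$ of side $l$, and let $u>0$. Its
values on $\{|\nabla\Pi|\leq u\}$ are covered by intervals of length $ul$, whose
number is bounded in terms of $n$ and the degree only.
\end{theorem}

\section{Construction of the Ridge}\label{app:curve}
We prove Proposition~\ref{prop:ridge}. As in \citet{whitney}, a curve is threaded
through nested cubes. We use only translated copies of one model, which makes the
Fourier estimate possible, and let the depth increase along the curve. All
constants in this appendix depend only on $n$, $h$ and $b$.

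\subsection{The Model Cube}
The \emph{core} and the \emph{enlargement} of a cube are its dilations about its
center by $1/2$ and $3/2$. Its \emph{axis} is the line through its center in the
direction $\e_1$. The \emph{children} of $[-1,1]^n$ are the $N$ cubes of
half-side $1/M$ centered at $4\z/M$, for $\z\in\{1,\dots,b\}^n$. Their
enlargements are disjoint and lie in the open core.

Fix a smooth simple curve $\Gamma^*$ that agrees with the axis outside a compact
subset of the open core. Near the enlargement of each child, we require it to
consist of the axis of that child, traversed in the direction $\e_1$. For
$n\geq3$, connecting arcs in general position will do. For $n=2$, cross each row
from left to right and return between the rows. Number the children
$0,\dots,N-1$ in the order of visit.

Fix $\nu>0$ and $\pi_0<\dots<\pi_{N-1}$ so that the intervals $\pi_i+[-2\nu,2\nu]$
are disjoint subsets of $(-1/2,1/2)$. Choose a smooth function $\pi$ on $\Real^n$
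such that:
\begin{itemize}
\item $\pi(\uu)=\uu[1]$ outside the core;
\item on the enlargement of child $i$, $\pi=\pi_i+\nu\uu'[1]$, where $\uu'$ are
the coordinates in which that child is $[-1,1]^n$;
\item near $\Gamma^*$, $\pi$ is a function with positive derivative of the arc
length of the nearest point of $\Gamma^*$.
\end{itemize}
To obtain it, choose an increasing function along $\Gamma^*$ with the values
prescribed on the straight parts. The three prescriptions then agree on their
overlaps, and a partition of unity joins them. We also fix a smooth function
$q^*$ equal to $\dist(\cdot,\Gamma^*)^2$ near $\Gamma^*$.

Let $\theta$ and $\theta_*$ be smooth nondecreasing functions equal to $0$ on
$(-\infty,-1]$ and to $1$ on $[1,\infty)$. We require that $\theta'>0$ on
$(-1,1)$, and that $\theta_*'>0$ exactly on
$(-1,1)\setminus\bigcup_i[\pi_i-\nu/2,\pi_i+\nu/2]$. Put
$\theta_i(u)=\theta((u-\pi_i)/\nu)$. Finally, let $\chi$ be smooth, supported in
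$(-1,1)^{n-1}$, and equal to one on $[-3/4,3/4]^{n-1}$.

\subsection{The Tree and the Curve}
Put $\tau_{J_0}=0$ and, for $J\geq J_0$,
\[
\tau_{J+1}=N^{-J}\Big\lfloor N^J\Big(1-\sum_{i>J}(\beta_i+2^{1-i})\Big)\Big\rfloor,
\qquad I_J=[\tau_J,\tau_{J+1}),\qquad E_J=\tau_{J+1}-\tau_J.
\]
Since $\sum_{i\geq J_0}(\beta_i+2^{1-i})\leq1$, we have
$E_J\geq\beta_J+2^{1-J}-N^{-J}\geq\beta_J+2^{-J}$. The intervals $I_J$ partition
$[0,1)$.

The root cube has center $\y^*=(1-3h)\e_1$ and half-side $h/(2\sqrt n)$. Taking
children $j$ times gives $N^j$ cubes of level $j$. Order them lexicographically,
and match them in order with the intervals $[iN^{-j},(i+1)N^{-j})$. Let $I(Q)$ be
the interval of $Q$, and let $J(Q)$ be the index $J$ such that $I_J$ contains its
left endpoint. A cube of level $j$ is a \emph{node} if $J(Q)\geq j$. It is a
\emph{leaf} if $J(Q)=j$, and \emph{internal} if $J(Q)>j$. Because
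$\tau_{J+1}\in N^{-J}\ZZ$, the nodes form a tree in which internal nodes have all
$N$ children and leaves have none. There are $E_JN^J$ leaves of level $J$.

Start with the segment from $-\y^*$ to $(1-2h)\e_1$. Level by level, replace its
passage along the axis of each internal node by the corresponding copy of
$\Gamma^*$. Let $\Gamma$ be the limit. For $J\geq J_0$, let $\Gamma_J$ be the arc
from $-\y^*$ to the exit of the last leaf of level $J$. Every node $Q$ that meets
$\Gamma_J$ has level at most $J(Q)\leq J$.

Consider a point of $\Gamma_J$ that lies in a node $Q$ of level $j$ and in no
deeper node. Within distance $cM^{-j}$ of it, $\Gamma$ coincides with the copy of
$\Gamma^*$ or, for a leaf, with the axis. Indeed, later replacements only alter
the cores of the children. For small $r$, each point of $\NN_J$ therefore has a
unique nearest point on $\Gamma$, whose arc length we denote by $\sigma$. The
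gradient of $q$ is locally $C$-Lipschitz. Except behind the endpoint $-\y^*$, we
have $\nabla\sigma\perp\nabla q$ and $|\nabla\sigma|\geq1/2$.

\subsection{The Function}
For a node $Q$ of level $j$, put $e(Q)=v_{J(Q)}M^{-j}$. Let $\bar e(Q)$ be the sum
of $e$ over $Q$ and all nodes below it; we show in Section~\ref{app:fourier} that
$\bar e(Q)\leq CN^{-j}$. For a leaf, $e(Q)=\bar e(Q)=N^{-j}$. In the coordinates
$\uu$ in which $Q=[-1,1]^n$, define
\begin{align*}
H_Q&=\begin{cases}
e(Q)\,\theta_*(\pi(\uu))-N^{-j}\theta_*'(\pi(\uu))\,q^*(\uu)&\text{if $Q$ is internal},\\
e(Q)\,\theta(\uu[1])-N^{-j}\theta'(\uu[1])\,|\uu_\perp|^2&\text{if $Q$ is a leaf},
\end{cases}\\
g_Q&=\chi(\uu_\perp)\Big[H_Q+\sum_i\bar e(Q_i)\,\theta_i(\pi(\uu))
-\bar e(Q)\,\theta(\uu[1])\Big].
\end{align*}
The sum is over the children $Q_i$, and is empty for a leaf. The bracket vanishes
for $|\uu[1]|\geq1$, so $g_Q$ is smooth and supported in $Q$.

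Now let $\uu$ be the coordinates of the root $Q_\circ$. Fix two smooth functions
$K_0,K_1$ of $\y[1]$ with values in $[0,1]$. The function $K_0$ equals one for
$\uu[1]\leq-1$, and is positive exactly for $\uu[1]<-1/2$. The function $K_1$
equals one for $\y[1]\leq-(1-3h)$, and vanishes for $\y[1]\geq-(1-4h)$. Let
$V_0(0)=0$ and $V_0'=v_{J_0}^2K_0+K_1$. Define $G_{-1}$ as
\[
V_0(\y[1])-K_0(\y[1])|\y_\perp|^2+\bar e(Q_\circ)\,\theta(\uu[1]),
\]
multiplied by a fixed smooth cutoff equal to one on the unit ball. Let
$G_j-G_{j-1}$ be the sum of $g_Q$ over the nodes of level $j$. Item~2 is immediate.
Nodes of level greater than $J$ lie in the cores of nodes of level $J$ that miss
$\Gamma_J$. They therefore miss $\NN_J$ when $r$ is small.

\medskip\noindent\emph{Proof of item 3.} Near $\Gamma\cap Q_i$, the term
$\bar e(Q_i)\theta_i(\pi)$ of $g_Q$ cancels the last term of $g_{Q_i}$. It is
locally constant near the rest of $\Gamma\cap Q$. The last term of $G_{-1}$
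cancels in the same way. Moreover, $H_Q$ is constant on the core of each child.
Consider a point of $\Gamma_J$ that lies in a node $Q$ of level $j$ and in no
deeper node. Up to a constant, $G$ is there the sum of $H_Q$ and the function $H$
of the parent. For the root, the latter is replaced by $V_0-K_0|\y_\perp|^2$.

Each of these terms has the form $V(\sigma)-K(\sigma)q$ with $V',K\geq0$, and
the derivatives of $H_Q$ vanish at the faces of $Q$. Hence $G$ also has this form
near $\Gamma_J$. On the part of the curve where $|\pi|\leq3/4$ and outside the
children, the factor $\theta_*'(\pi)$ of $H_Q$ is bounded below. The same holds
for $\theta'(\uu[1])$ on $|\uu[1]|\leq3/4$ in a leaf. On the rest of the curve in
$Q$, the corresponding factor of the parent is bounded below. For the root this
factor is $K_0$, since $\Gamma_J$ does not reach its exit side. These bounds
persist within distance $2r_J$ when $r$ is small, and the additional term from an
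adjacent child has $V',K\geq0$ and comparable scale. Since
$e(Q)M^j=v_{J(Q)}\geq v_J$, we obtain
\[
G=V(\sigma)-K(\sigma)q,\qquad V'\geq cv_{J_0}^2v_J,\qquad
K\geq c(M^2/N)^j\geq c\mu_J,\qquad |K'|\leq CM^jK.
\]
This also holds along the initial segment, with $j=0$. It follows that
\[
\nabla G=(V'-K'q)\nabla\sigma-K\nabla q,\qquad \nabla q^T\nabla G=-4Kq.
\]
The two components of $\nabla G$ are orthogonal, and $M^j\sqrt q\leq2r$. Hence
$V'\leq|V'-K'q|+CK\sqrt q\leq C|\nabla G|$. Behind the endpoint, we have
$q=|\y+\y^*|^2$, $V_0'\geq1$ and $K_0=1$, which give
$\nabla q^T\nabla G\leq-2q$ and $|\nabla G|\geq1$.

\medskip\noindent\emph{Proof of item 4.} Let $P_J$ be the function of $\sigma$
that starts at zero, increases like $N^{-J}\theta(2\uu[1])$ across the core of each
leaf of level $J$, and is locally constant elsewhere. It reaches $E_J$ at the end
of the last such core, so $P_J<E_J$ implies that the nearest point lies on
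$\Gamma_J$. These cores are at distance at least $cM^{-J}$ from $\Gamma_{J-1}$,
which gives the vanishing property. The bounds on the derivatives follow by
scaling. In these cores $G=\text{const}+H_Q$, so $|\nabla G|\leq Cv_J$ wherever
$\nabla P_J\neq0$.

\subsection{The Fourier Estimate}\label{app:fourier}
It remains to prove item~1. For a finite sequence, call the sum of its largest
absolute value and its total variation its \emph{size}.

\medskip\noindent\emph{The coefficients.} We claim that $\bar e$, as a sequence
indexed by the nodes of level $j$, has size at most $CN^{-j}$. Counting nodes by
the left endpoints of their intervals gives
\[
\bar e(Q)=\sum_{J\geq\max(j,J_0)}v_J\sum_{l=j}^JM^{-l}\,
\#\big(N^{-l}\ZZ\cap I(Q)\cap I_J\big).
\]
The cardinality differs from $N^l|I(Q)\cap I_J|$ by at most one. Summing over $l$,
the term of index $J$ is
\[
\frac{|I(Q)\cap I_J|}{1-M/N}+R_J(Q),\qquad |R_J(Q)|\leq Cv_JM^{-j}.
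\]
The remainder vanishes when $I(Q)$ misses $I_J$, and takes a single value on the
consecutive nodes with $I(Q)\subset I_J$. At most two other nodes remain. Its size
is thus at most $Cv_JM^{-j}$, and the sum of these bounds over $J\geq j$ is at most
$CN^{-j}$. The main terms add up to the constant $N^{-j}/(1-M/N)$. This proves the
claim, and also the bound on $\|G_{-1}\|_s$.

Substitute $\bar e(Q)=e(Q)+\sum_i\bar e(Q_i)$ in $g_Q$. Then $G_j-G_{j-1}$ is a sum
of $N+3$ functions of the form
\begin{equation}\label{eq:level}
\sum_Qc(Q)\,\varphi\big(M^j\uu-\z_Q\big).
\end{equation}
Here $\uu$ are the coordinates of the root, $\varphi$ is a fixed smooth compactly
supported function, and $M^{-j}\z_Q$ is the center of $Q$, with $\z_Q\in\ZZ^n$. The
coefficient $c(Q)$ is $e(Q)$, $\bar e(Q_i)$ or $N^{-j}$ on the internal nodes, or
$N^{-j}$ on the leaves, and is zero on the other cubes of level $j$. The internal
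nodes are consecutive, as are the leaves, and $e(Q)\leq N^{-j}$ is monotone. Hence
every coefficient sequence has size at most $CN^{-j}$.

Let $\Pi(\xi)=\sum_Qc(Q)e^{-i\z_Q^T\xi}$, which is $2\pi$-periodic in each variable.
A change of variables bounds the norm $\|\cdot\|_s$ of Eq.~\eqref{eq:level} by
\begin{equation}\label{eq:mean}
CM^{sj}\int(1+|\xi|)^s|\hat\varphi(\xi)||\Pi(\xi)|\,d\xi\leq CM^{sj}\langle|\Pi|\rangle,
\end{equation}
where $\langle\cdot\rangle$ is the mean over a period. The last step uses the rapid
decay of $\hat\varphi$.

\medskip\noindent\emph{The exponential sums.} Put
$\Delta(\xi)=\sum_{\z\in\{1,\dots,b\}^n}e^{-4i\z^T\xi}$. The sum of
$e^{-i\z_Q^T\xi}$ over all cubes of level $j$ inside one cube of level $j-l$ has
modulus $\prod_{l'<l}|\Delta(M^{l'}\xi)|$. For a nonnegative periodic function $g$,
\[
\big\langle|\Delta(\xi)|\,g(M\xi)\big\rangle
=\Big\langle g(\xi)\,M^{-n}\!\!\sum_{\z\in\{0,\dots,M-1\}^n}\!
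\Big|\Delta\Big(\frac{\xi+2\pi\z}{M}\Big)\Big|\Big\rangle
\leq(C_0\log b)^n\langle g\rangle.
\]
Indeed, the inner average is a product of $n$ factors. Each is the mean of
$|\sum_{z=1}^be^{-izu}|$ over $M/4=3b$ equally spaced angles $u\in[-\pi,\pi)$. This
sum is at most $\min(b,\pi/|u|)$, so the mean is at most $C_0\log b$. By induction,
the product above has mean at most $(C_0\log b)^{nl}$.

Any initial segment of the cubes of level $j$ is a disjoint union of at most
$N(j+1)$ such complete families. Summation by parts therefore gives
\[
\langle|\Pi|\rangle\leq CN^{-j}(j+1)(C_0\log b)^{nj}.
\]
With Eq.~\eqref{eq:mean}, this shows that $\|G_j-G_{j-1}\|_s\leq C(j+1)\Theta^j$, and
completes the proof of Proposition~\ref{prop:ridge}.\qed

\end{document}
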